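# A Telescoping Proof of the Hustling Theorem for Repeated 2 × 2 Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Archibald and Shoham introduced hustle-proof strategies for a perfectly skilled player who faces an opponent of unknown execution skill. Their main theorem says that in a repeated $2\times 2$ zero-sum game every such strategy secures, in long-run average, the value of the game in which that skill is known. We prove this theorem with a single telescoping sum that treats all skill levels and action sequences at once. The proof uses weaker hypotheses on the strategy, and its error bound is uniform over opponents.

## 1 Introduction

A player who executes his plans accurately can pass for one who does not. A good darts player, for example, can throw badly until his opponent adjusts her tactics, then throw well, then start over. An opponent who always assumes the worst is safe from this kind of hustling, but she gives up the extra payoff available against players who really are weak.

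Archibald and Shoham [2011] describe a class of strategies that avoid both losses. Their Theorem 4.3, stated for two actions per player, says that every strategy in the class earns as much in the long run as its user could guarantee if she knew her opponent's skill. Their argument divides the opponent's action sequences into three cases by limiting behavior, and divides the oscillating case further into subsequences.

We show that none of these divisions is needed. The definition of the class gives a one-round inequality, and summing that inequality proves the theorem. We first recall the model and compute the value when skill is known. We then turn to the repeated game and the proof, and close with related work.

## 2 Execution skill with complete information

### 2.1 Preliminaries

Fix a zero-sum game with two actions per player, and let $u_1$ be player 1's payoff, extended to mixed strategies by expectation. Player 1 may use any mixture. We write $z^+=\max\{z,0\}$.

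**Definition 2.1.** *Player 2 has* execution skill $x\in[\frac12,1]$ *if he may use exactly those mixtures that give each action probability between $1-x$ and $x$. The resulting game is $G_x$. Its* value $v_1(G_x)$ *is the largest expected payoff that player 1 can guarantee, and a* safety strategy *for her is one that guarantees it.*

Let $\alpha^0$ and $\alpha^1$ be safety strategies for player 1 in $G_{1/2}$ and $G_1$. Let $\gamma$ be a pure best response of player 2 to $\alpha^0$. Write $P_i(y)$ for the payoff of $\alpha^i$ when $\gamma$ is played with probability $y$. Both functions are affine, and $P_0$ is nonincreasing.

### 2.2 The value of the stage game

What a fixed strategy guarantees in $G_x$ is affine in $x$. A safety strategy for both $G_{1/2}$ and $G_1$ is therefore one for every $G_x$, and player 1 can simply repeat it. Like Archibald and Shoham, we set this case aside. We call the remaining games *nontrivial*.

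In a nontrivial game $P_0(\frac12)>P_1(\frac12)$ and $P_0(1)<v_1(G_1)\le P_1(1)$. Hence

$$P_0(y)-P_1(y)=c\,(q-y)\qquad\text{for some } c>0 \text{ and } q\in(\tfrac12,1). \tag{1}$$

Put $V(y)=\max\{P_0(y),P_1(y)\}=P_1(y)+c\,(q-y)^+$. The next lemma identifies $q$ as the skill level, called $q^*$ in the original paper, at which player 1's safety strategy changes. That paper takes this as part of its setting, and we verify it for completeness.

**Lemma 2.2.** *In a nontrivial game, $V$ is convex and nonincreasing, and $v_1(G_x)=V(x)$.*

*Proof.* Each mixed strategy of player 1 is $(1-t)\alpha^0+t\alpha^1$ for some real $t$, and has payoff $P_t(y)=P_0(y)+tc(y-q)$. Optimality of $\alpha^0$ at $y=\frac12$ forces $t\ge0$. Raising $t$ lowers $P_t(0)$ and raises $P_t(1)$, and $t=1$ maximizes the smaller of the two. Thus $P_1(0)\ge P_1(1)$, with equality if some $t>1$ is available.

So $V$ is the maximum of two nonincreasing affine functions, and one of $\alpha^0,\alpha^1$ guarantees $V(x)$. No strategy guarantees more. If $t\le1$, then $P_t(x)\le V(x)$. If $t>1$, then $P_1$ is constant, and the allowed reply $y=\min\{x,q\}$ gives $P_t(y)\le P_1(y)\le V(x)$. □

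## 3 Repeated games with unknown skill

### 3.1 Preliminaries

A nontrivial game $G_x$ is now played in rounds $n=0,1,\ldots$, with past actions observed and $x$ known only to player 2. Let $y_n$ be $1$ if he plays $\gamma$ in round $n$ and $0$ otherwise, and let $r_n=y_0+\dots+y_{n-1}$. Let $\beta^T$ be player 1's average payoff over the first $T$ rounds.

Her strategy is given by functions $f_n:\{0,\ldots,n\}\to[0,1]$. In round $n$ she plays $\alpha^1$ with probability $f_n(r_n)$, and otherwise plays $\alpha^0$. Write $h_n=1-f_n$. By (1), her expected payoff in that round, given the history and $y_n$, is

$$\pi_n=P_1(y_n)+c\,(q-y_n)\,h_n(r_n). \tag{2}$$

### 3.2 Hustle-proof strategies

The two possible movements of her strategy from one round to the next are measured by

$$D^+=f_{n+1}(j+1)-f_n(j),\qquad D^-=f_n(j)-f_{n+1}(j).$$

**Definition 3.1.** *The sequence $\{f_n\}$ is* hustle-proof *if*

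1. $f_0=0$;
2. *each $f_n$ is nondecreasing;*
3. $f_n(j)=0$ *for* $j\le qn$;
4. $f_n(\lfloor qn\rfloor+k)\to0$ *for each* $k\in\mathbb N$;
5. $f_n(\lfloor kn\rfloor)\to1$ *for each* $k\in(q,1]$;
6. $D^+/D^-\to(1-q)/q$ *along every sequence of pairs $(n,j)$ with $j/n\to q$, $j-qn\to\infty$ and $D^-\ne0$.*

This asks less than Definition 4.2 of [Archibald and Shoham, 2011], so a theorem about it covers their definition. They also require $f_n<1$, monotone convergence in properties 4 and 5, and the limit in property 6 whenever $j/n\to q$. We have made the rounding in properties 4 and 5 explicit. By property 2, its direction does not matter.

Some relaxation of property 6 is necessary, because property 3 makes $D^-=0$ at $j=\lfloor qn\rfloor$. We check that our version admits their example.

#### An example

Write $z=j-qn$, and let $w_n(j)=z/(z+\sqrt n)$ if $z>0$ and $w_n(j)=0$ otherwise. Properties 1–5 are immediate. For $z>q$, put $d=z(\sqrt{1+1/n}-1)$, so that $0\le d\le z/(2n)$. Then

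$$\frac{D^+}{D^-}=\frac{1-q-d}{q+d}\cdot\frac{\sqrt{n+1}+z-q}{\sqrt{n+1}+z+1-q}.$$

This tends to $(1-q)/q$ when $n\to\infty$ and $z/n\to0$, which gives property 6.

#### The idea of the proof

A hustler profits from the order of his actions. Suppose that, with $r_n=j$, he plays $\gamma$ and then his other action, rather than the reverse. By (2), this changes player 1's total payoff by $c\,[(1-q)D^--qD^+]$. Property 6 says that the two terms nearly cancel. We therefore look for a quantity, depending only on $n$ and $r_n$, that tracks the accumulated second term of (2). A tail sum of $h_n$ does this.

#### The main result

**Theorem 3.2.** *Suppose player 1 follows a hustle-proof sequence in a nontrivial $2\times2$ zero-sum game. There are numbers $\varepsilon_T\to0$ such that, for every $x\in[\frac12,1]$ and every strategy of a player 2 with skill $x$,*

$$E[\beta^T]\ \ge\ v_1(G_x)-\varepsilon_T .$$

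*Proof.* We show that every action sequence satisfies

$$\sum_{n<T}(q-y_n)\,h_n(r_n)\ \ge\ (qT-r_T)^+-o(T). \tag{3}$$

Here and below, error terms do not depend on the action sequence or on $x$.

**The one-round inequality.** Fix $p\in(q,1)$ and consider

$$p\,h_{n+1}(j+1)+(1-p)\,h_{n+1}(j)\ \le\ h_n(j). \tag{4}$$

Where this fails, $D^->p\,(D^++D^-)\ge0$, the second inequality by property 2, and so $D^+/D^-<(1-p)/p<(1-q)/q$. Hence there is an integer $m\ge1/(1-q)$ such that (4) holds whenever $m\le j-qn\le n/m$. Otherwise, one failure for each $m$ would give a sequence contradicting property 6.

Put $k=q+1/m$. Let $g_n(j)=h_n(j)$ for $0\le j\le kn$, and $g_n(j)=0$ for all larger integers $j$. By properties 2 and 5, $g_n-h_n\to0$ uniformly on $\{0,\ldots,n\}$.

With $g$ in place of $h$, (4) still holds for $qn+m\le j\le kn$, since only its left side can have dropped. It also holds for $j\le qn$, where the right side is $1$, and for $j>k(n+1)$, where the left side is $0$. At most $m+1$ values of $j$ remain, and at each it holds up to $o(1)$. Indeed, for $qn<j<qn+m$ the right side tends to $1$ by property 4, and for $j=\lfloor k(n+1)\rfloor$ the left side tends to $0$ by property 5.

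**The sum.** Define

$$\Phi_n=(1-p)\,g_n(r_n)+\sum_{j>r_n}g_n(j).$$

Add the inequalities (4) for $g$ over all $j\ge r_{n+1}=r_n+y_n$. The left sides add up to $\Phi_{n+1}$, so

$$\Phi_{n+1}\ \le\ \sum_{j\ge r_n+y_n}g_n(j)+o(1)\ =\ \Phi_n+(p-y_n)\,g_n(r_n)+o(1).$$

Now $\Phi_0\le1$, and $\Phi_T\ge(qT-r_T)^+-1$ by property 3. Telescoping gives

$$\sum_{n<T}(p-y_n)\,g_n(r_n)\ \ge\ (qT-r_T)^+-o(T).$$

Replacing $g$ by $h$ costs $o(T)$, and replacing $p$ by $q$ costs at most $(p-q)T$. Since $p$ may be taken arbitrarily close to $q$, (3) follows.

**The payoff.** By (2) and (3),

$$\frac1T\sum_{n<T}\pi_n\ \ge\ P_1\!\left(\frac{r_T}T\right)+c\left(q-\frac{r_T}T\right)^{+}-o(1)\ =\ V\!\left(\frac{r_T}T\right)-o(1). \tag{5}$$

Skill $x$ implies $E[r_T/T]\le x$. Since $V$ is convex and nonincreasing, taking expectations gives $E[\beta^T]\ge V(x)-o(1)=v_1(G_x)-o(1)$. □

The guarantee also holds for realized payoffs. By the strong law of large numbers for bounded martingale differences, almost surely $\beta^T-\frac1T\sum_{n<T}\pi_n\to0$ and $\limsup r_T/T\le x$. So (5) gives $\liminf\beta^T\ge v_1(G_x)$ almost surely.

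We also recover Corollary 4.4 of the original paper, in which each player evaluates play by the upper limit of his or her expected average payoff.

**Corollary 3.3.** *In the setting of Theorem 3.2, a hustle-proof strategy for player 1 and the repetition of a minmax strategy of $G_x$ by player 2 form a Nash equilibrium.*

*Proof.* By the minimax theorem, applied with player 2's two extreme mixtures as his actions, his strategy holds her expected payoff to at most $v_1(G_x)$ in every round. By Theorem 3.2, her strategy ensures $\liminf E[\beta^T]\ge v_1(G_x)$. Neither player can gain by deviating. □

#### Larger games

Beyond $2\times2$ games, Archibald and Shoham outline a strategy without stating a theorem, and we do not analyze that outline. The existence of a strategy with the same guarantee in every finite zero-sum game follows from regret matching [Hart and Mas-Colell, 2000]. We recall the standard argument, which goes back to Blackwell [1956].

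Let $s_n$ be player 1's mixture and $b_n$ player 2's action in round $n$. For each of her actions $a$, put $e_n(a)=u_1(a,b_n)-u_1(s_n,b_n)$, and let $R_n=\sum_{t<n}e_t$. She takes $s_n$ proportional to $R_n^+$, choosing arbitrarily if that vector is zero. Then $R_n^+\cdot e_n=0$, so

$$\|R_{n+1}^+\|^2\le\|R_n^++e_n\|^2=\|R_n^+\|^2+\|e_n\|^2 .$$

Thus $\|R_T^+\|=O(\sqrt T)$, and her average payoff falls short of that of any fixed mixture by at most $O(T^{-1/2})$. One such mixture is her safety strategy in $G_x$, which earns at least $v_1(G_x)$ in expectation against every mixture allowed to player 2.

## 4 Related work

The model, the strategies and the theorem are due to Archibald and Shoham [2011], and theirs is the only earlier argument for the theorem that we know. Its hardest case is the one in which $r_n/n$ returns arbitrarily close to $q$ infinitely often. There, convergence of the payoff along a subsequence is asserted from properties 4 and 6 without an estimate. Inequality (3) supplies an estimate, and it makes the other two cases unnecessary.

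Their argument also takes the payoff of $\alpha^1$ to be independent of player 2's action. This can fail in a nontrivial game: the payoff rows $(3,2)$ and $(6,1)$ give $P_1(y)=3-y$. The proof above does not need it. Later work on execution skill, such as [Archibald and Nieves-Rivera, 2024], addresses the different problem of estimating skill from observations.

Inequality (5) says that a hustle-proof strategy has vanishing average regret against $\alpha^0$ and $\alpha^1$, in the sense of Hannan [1957]. The classical no-regret constructions produce particular strategies that secure the value, whereas Theorem 3.2 concerns every sequence satisfying Definition 3.1. Benaïm and Faure [2013] prove vanishing regret for a class of smoothed best responses, assuming a fixed perturbation function and a bound on how fast the smoothing vanishes. Definition 3.1 prescribes neither.

The use of a potential obtained by summing or integrating a betting function comes from binary prediction; see [Kapralov and Panigrahy, 2011] and [Harvey *et al.*, 2020]. With equality and $p=\frac12$, relation (4) is the discrete backward heat equation. The probabilities in the algorithm of Cover [1967] satisfy that equation, as noted in [Greenstreet *et al.*, 2022]. Our contribution is to read property 6 as an approximate form of it, and to show that properties 4 and 5 control the boundary terms.

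## 5 Conclusion

We proved the hustling theorem for $2\times2$ games by summing one inequality, first over counts and then over rounds. The resulting bound holds for every action sequence, and the opponent's skill enters only at the last step, through $E[r_T]\le xT$. A natural next question is which conditions on a strategy should replace Definition 3.1 when the players have more actions.

## References

[Archibald and Nieves-Rivera, 2024] C. Archibald and D. Nieves-Rivera. Estimating agent skill in continuous action domains. *Journal of Artificial Intelligence Research*, 80:27–86, 2024.

[Archibald and Shoham, 2011] C. Archibald and Y. Shoham. Hustling in repeated zero-sum games with imperfect execution. In *Proceedings of IJCAI*, 2011.

[Benaïm and Faure, 2013] M. Benaïm and M. Faure. Consistency of vanishingly smooth fictitious play. *Mathematics of Operations Research*, 38(3), 2013. arXiv:1105.1690.

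[Blackwell, 1956] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.

[Cover, 1967] T. M. Cover. Behavior of sequential predictors of binary sequences. In *Transactions of the Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*, 1967.

[Greenstreet *et al.*, 2022] L. Greenstreet, N. J. A. Harvey, and V. Sanches Portella. Efficient and optimal fixed-time regret with two experts. In *Proceedings of ALT*, 2022. arXiv:2203.07577.

[Hannan, 1957] J. Hannan. Approximation to Bayes risk in repeated play. In *Contributions to the Theory of Games*, volume III. Princeton University Press, 1957.

[Hart and Mas-Colell, 2000] S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68(5):1127–1150, 2000.

[Harvey *et al.*, 2020] N. J. A. Harvey, C. Liaw, E. Perkins, and S. Randhawa. Optimal anytime regret with two experts. arXiv:2002.08994, 2020.

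[Kapralov and Panigrahy, 2011] M. Kapralov and R. Panigrahy. Prediction strategies without loss. In *Advances in Neural Information Processing Systems*, 2011. arXiv:1008.3672.
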